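\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf DOES THE FIRING STATISTICS OF A SPIKING NEURON DETERMINE
HOW ITS INPUT IMPULSES DECAY?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider threshold neurons which sum the impulses of a Poisson stream, each
impulse decaying according to an unknown law $y(u)$. Vidybida and Shchur proved
that, for threshold $n$, the probability density function (pdf) $p^0(t)$ of
output interspike intervals has an initial segment $]0;T_n]$ on which it does
not depend on $y$. We ask whether the rest of $p^0(t)$ determines $y$.

For $n\ge4$ it does among analytic laws which have negative derivative and tend
to zero. An arbitrarily short piece of $p^0(t)$ beyond $T_n$ is then enough,
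which is false for $n=2,3$. Without analyticity the answer is negative. We find
an explicit ``blind'' set, often just $[0;T_n]$, such that a $C^1$ law with
negative derivative is determined by $p^0(t)$, the threshold-to-impulse ratio
and the values of the law near that set. If $n\ge4$ and the blind set is
$[0;T_n]$, any small enough Lipschitz change of such a law inside it can be
compensated exactly, at a given input intensity and on a given bounded range of
intervals. We also construct infinite families of neurons which respond
differently to individual stimuli but have exactly the same pdf at every input
intensity, both without feedback and with delayed fast inhibitory feedback. One
construction works for every $n\ge4$ and has continuous, incomplete decay. The
other has threshold 3 and stepwise, complete decay.
\end{abstract}

\section{Introduction}

An extracellular electrode reports when a neuron fires, but not what happens at
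its membrane between spikes. For this reason neuronal models are often judged by
the distribution of their output interspike intervals (ISIs). One would like to
know how much of a model is fixed by that distribution.

Vidybida and Shchur \cite{VS} studied a class of Poisson-driven neurons in which
the excitation left by an input impulse decays according to an arbitrary
non-increasing function $y(u)$. The leaky integrate-and-fire (LIF) neuron
corresponds to $y(u)=e^{-u/\tau}$. They proved that, if at least $n$ impulses
are needed for triggering, the ISI pdf $p^0(t)$ is a $\gamma$-density on an
initial interval $]0;T_n]$, whatever $y$ is. They also expressed the pdf $p(t)$
of a neuron with delayed fast inhibitory feedback through $p^0(t)$. Renewal
input is treated in \cite{SV}. Beyond $T_n$ the pdf has been calculated for
particular models, see \cite{V07,V17}.

Is the information about $y$, which is absent from the initial segment, contained
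in the rest of the pdf? We have not found this question in the literature.
Related inverse problems have been studied for diffusion models. One can recover
input parameters from the firing rate and the coefficient of variation
\cite{VL}, or a time-dependent threshold from the first-passage distribution
\cite{An,ZS,CCCS,EJ}. The closest work is that of Bal and Chou \cite{BC}. They
showed that an exit time distribution determines the drift or the diffusion
coefficient of a scalar diffusion if both are known on at least half of the
domain. Their method rests on Sturm--Liouville theory. It is not available here,
because for a general $y$ the membrane voltage is not a Markov process.

In this paper we show that the answer depends on the regularity of $y$. For
$n\ge4$, an analytic law with $y'<0$ and $y(\infty)=0$ is determined, among such
laws, by $p^0(t)$ on $]0;T_n+\varepsilon[$ for any $\varepsilon>0$, see
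Sec.~\ref{analytic}. For a $C^1$ law with $y'<0$, the pdf and the
threshold-to-impulse ratio supply everything except the values of $y$ near an
explicit set, see Sec.~\ref{unique}. When $n\ge4$ and this set is $[0;T_n]$, those values cannot
be obtained from any bounded part of the pdf at one input intensity, see
Sec.~\ref{flex}. This applies, in particular, to LIF neurons in a wide range of
parameters.

Further, in Secs.~\ref{twins} and \ref{stairs} we construct different neurons
with identical pdfs on the whole time semi-axis and at all input intensities.
Their decay is incomplete in the first construction and stepwise in the second.
Finally, in Sec.~\ref{feedback} we carry the results over to neurons with
feedback.

\section{Methods}
\subsection{Class of neuronal models}\label{class}

The input is a Poisson stream of intensity $\lambda$, and all impulses have the
same height $h$. The depolarization is
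\begin{equation}\label{V}
V(t)=h\sum_{t_i\le t}y(t-t_i),
\end{equation}
where the sum runs over the impulses received since the last reset. Once
$V(t)>V_0$, the neuron fires and is reset. We assume $V_0>h$. The \emph{decay
law} $y$ is non-negative and non-increasing, with $y(0)=1$. It is continuous,
except in Sec.~\ref{stairs}. These are the fixed-height models of \cite{VS},
with linear summation of impulses made explicit. We call $y$ \emph{regular} if
it is $C^1$ with $y'<0$ on $[0;\infty[$.

The threshold $n\ge2$ is defined by $(n-1)h\le V_0<nh$. Put
\begin{equation}\label{z}
m=n-1,\qquad z(u)=\frac{h\,y(u)}{V_0-h},\qquad\text{so that}\qquad
(m-1)z(0)\le1<mz(0).
\end{equation}
Knowing $z$ is the same as knowing $y$ and $V_0/h$. An increasing train of input
moments evokes no spike if and only if
\begin{equation}\label{silent}
\sum_{i<j}z(t_j-t_i)\le1\qquad\text{for every }j.
\end{equation}
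Such a train is called \emph{silent}. The numbers $t_j-t_i$ are the \emph{ages}
of the earlier impulses at the moment $t_j$. Any train of at most $m$ impulses
is silent.

For strictly decreasing $y$, define three times by
\begin{equation}\label{times}
mz(T)=1,\qquad z(T')+(m-1)z(0)=1,\qquad mz(\Theta)+z(\Theta-T)=1.
\end{equation}
A time is infinite if its equation has no solution. Here $T$ is the $T_n$ of
\cite{VS}. We have $\Theta>T$ if $T$ is finite, and $T'=T$ for $n=2$. The
\emph{blind set} is
\[
B=[0;T]\cup[T';\Theta],
\]
where the second interval is empty if $T'>\Theta$ or $T'=\infty$. For the LIF
neuron,
\[
T=\tau\ln\frac{mh}{V_0-h},\qquad T'=\tau\ln\frac{h}{V_0-mh},\qquad
\Theta=T+\tau\ln\frac{V_0}{V_0-h}.
\]
In particular, a LIF neuron has $B=[0;T]$ whenever $n\ge4$ and
$V_0\le(n-\frac12)h$.

When two neurons are compared, a tilde marks the quantities of the second one.
Equalities between pdfs are understood almost everywhere.

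\subsection{Type of feedback}

Feedback appears only in Sec.~\ref{feedback}, and is the same as in \cite{VS}.
An output spike enters the feedback line if the line is empty. After a delay
$\Delta$ it leaves the line and resets the neuron.

\subsection{Biological justification}

A single exponential describes a cell whose membrane is isopotential. In a cell
with passive dendrites, a voltage transient is a sum of exponentials, and their
time constants carry information about the electrical structure of the cell
\cite{Rall}. It is therefore reasonable to treat $y$ as an unknown function.
Every finite sum of decaying exponentials with positive weights satisfies the
assumptions on $y$ made in Sec.~\ref{analytic}. The number of terms need not be
known.

\section{Results}
\subsection{Pdf: general relations}\label{general}

Let $P^0(t)=1-\int_0^tp^0(s)\,ds$, and let $v_k(t)$ be the volume of the set of
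silent trains $0<t_1<\dots<t_k<t$. Then
\begin{equation}\label{Pv}
e^{\lambda t}P^0(t)=\sum_{k\ge0}\lambda^kv_k(t),\qquad
v_k(t)=\frac{t^k}{k!}\quad\text{for }k\le m.
\end{equation}
For $t\le T$ the terms with $k\ge n$ vanish, which gives the initial segment
found in \cite{VS}:
\begin{equation}\label{gamma}
p^0(t)=\lambda^ne^{-\lambda t}t^m/m!\,.
\end{equation}

We need one more form of (\ref{Pv}). Place an impulse at the moment 0, let
$t_1<\dots<t_N$ be the Poisson impulses in $]0;t[$, and define
\begin{equation}\label{R}
R(t,v)=\Pr\Big\{(0,t_1,\dots,t_N)\text{ is silent and }
\sum_{i=1}^Nz(t-t_i)\le v\Big\}.
\end{equation}
The train $(0,t_1,\dots,t_N,t)$ is silent with probability
\begin{equation}\label{q}
q(t)=R\big(t,1-z(t)\big).
\end{equation}
Sort the trains in (\ref{Pv}) by the distance $s$ between their first and last
impulses. This gives
\begin{equation}\label{Pq}
e^{\lambda t}P^0(t)=1+\lambda t+\lambda^2\int_0^t(t-s)e^{\lambda s}q(s)\,ds.
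\end{equation}
Thus, for given $\lambda$, the functions $p^0$ and $q$ on $]0;L[$ determine each
other.

Equation (\ref{q}) can be read as a Volterra equation for $z$. The next two
lemmas show that its right-hand side depends weakly on the earlier values of $z$
and, outside $B$, non-degenerately on the current value $z(t)$.

\begin{lemma}\label{past}
Let $z$ and $\tilde z$ be continuous and non-increasing on $[0;L]$, with
$z(u)-z(u')\ge\kappa(u'-u)$ for $u<u'$ and some $\kappa>0$. Let $t\le L$, $K>0$,
and $|\tilde z(u)-z(u)|\le\delta e^{Ku}$ on $[0;t]$. Suppose that the sets
$\{z\le c\}$ and $\{\tilde z\le c\}$ coincide for $c=1$ and for $c=v$. Then
\[
|\tilde R(t,v)-R(t,v)|\le C\delta e^{Kt}/K,
\]
where $C$ depends only on $\lambda$, $L$ and $\kappa$.
\end{lemma}

\begin{proof}
The event in (\ref{R}) involves one inequality at each moment $t_k$, and a final
inequality. The one at $t_k$, and the final one when $N=k$, both have the form
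$\sum_{i=1}^kz(u_i)\le c$. Here $c\in\{1,v\}$, and the ages
$0<u_1<\dots<u_k<t$ have joint density at most $\lambda^k$.

For $k\le1$, replacing $z$ with $\tilde z$ does not affect such an inequality.
For $k\ge2$ it can do so only if $|\sum z(u_i)-c|\le k\delta e^{Ku_k}$. With the
other ages fixed, this confines $u_1$ to a set of length at most
$2k\delta e^{Ku_k}/\kappa$. Integrating over the other ages and summing, we get
\[
|\tilde R(t,v)-R(t,v)|\le\frac{4\delta}{\kappa}\,\frac{e^{Kt}}{K}
\sum_{k\ge2}\frac{k\lambda^kL^{k-2}}{(k-2)!}.\qedhere
\]
\end{proof}

\begin{lemma}\label{present}
Let $y$ be regular and $t_*\notin B$. There is $c>0$ such that
$R(t,v')-R(t,v)\ge c(v'-v)$ for all $t$ close enough to $t_*$ and all $v<v'$
close enough to $1-z(t_*)$.
\end{lemma}

\begin{proof}
It is enough to find $0<t_1<\dots<t_k<t_*$, $k\ge1$, such that
$(0,t_1,\dots,t_k)$ satisfies (\ref{silent}) strictly and
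\[
S:=z(t_*)+\sum_{i=1}^kz(t_*-t_i)=1.
\]
Indeed, all nearby trains are then silent. For $t,t_1,\dots,t_{k-1}$ near the
chosen values, the sum in (\ref{R}) sweeps a fixed neighborhood of $1-z(t_*)$ as
$t_k$ varies. It does so with bounded speed, and the claim follows.

Suppose that $T<t_*<T'$, so that $m\ge2$. Take $k=m-1$. Every such train is
strictly silent, and $S$ takes all values between $mz(t_*)<1$ and
$z(t_*)+(m-1)z(0)>1$.

Otherwise $t_*\ge T'$ and $t_*>\Theta$. Take $k=m$. Only the inequality at $t_m$
needs checking. Start with $t_m$ slightly above $T$ and $t_1,\dots,t_{m-1}$ close
enough to 0. The train is strictly silent, and $S$ is close to
$mz(t_*)+z(t_*-T)<1$. Move $t_m$ up towards $t_*$, which preserves strict
silence. Then move $t_1,\dots,t_{m-1}$ along a fixed path to positions near
$t_*$. Since $t_*\ge T'$ and $t_*>T$, strict silence holds along this path for
$t_m=t_*$, and hence for $t_m$ close enough to $t_*$. At the end $S$ is close to
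$z(t_*)+mz(0)>1$. So $S=1$ somewhere on the way.
\end{proof}

\subsection{Pdf just beyond the initial segment: analytic decay}\label{analytic}

\begin{theorem}\label{th1}
Consider two neurons whose decay laws tend to zero and are real-analytic with
negative derivative on $]0;\infty[$. Let the first one have threshold $n\ge4$.
If $\tilde p^0=p^0$ on $]0;T+\varepsilon[$ for some $\varepsilon>0$, then
\[
\tilde\lambda=\lambda,\qquad \tilde V_0/\tilde h=V_0/h,\qquad \tilde y=y.
\]
\end{theorem}

\begin{proof}
By (\ref{gamma}), the neurons have the same $n$ and $\lambda$. They also have the
same $T$, because $v_n(t)>0$ exactly when $t>T$. For $t$ slightly above $T$ we
have $nz(t)>1$, so $v_k(t)=0$ for $k>n$, and likewise for the second neuron.
By (\ref{Pv}), the function
\begin{equation}\label{A}
A(s)=m!\,v_n'(T+s)=\vol\Big\{u\in[0;T+s]^m:\ \sum_{i=1}^mz(u_i)\le1\Big\}
\end{equation}
is therefore the same for both neurons when $s>0$ is small.

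Introduce the increasing function
\[
\xi(r)=\frac{z(T+r)-1/m}{z'(T)}=r+c_2r^2+c_3r^3+\dots,
\]
and substitute $u_i=T+sx_i$. The condition in (\ref{A}) becomes
$\sum\xi(sx_i)\ge0$. For small $s$ it implies
$\xi(sx_i)\ge-(m-1)\xi(s)>\xi(-ms)$. Hence
\begin{equation}\label{A2}
A(s)=s^m\vol\Big\{x\in[-m;1]^m:\ \sum_{i=1}^m\xi(sx_i)\ge0\Big\}.
\end{equation}

Suppose that the series of $\xi$ and $\tilde\xi$ agree below some order $j\ge2$.
For $0\le\theta\le1$ put
\[
H_\theta(x)=\frac1s\sum_{i=1}^m\big((1-\theta)\xi(sx_i)+\theta\tilde\xi(sx_i)\big).
\]
As $s\to0$, we have $H_\theta\to\sum x_i$ in $C^1$ on the cube, uniformly in
$\theta$, and
\[
\partial_\theta H_\theta=s^{j-1}\Big((\tilde c_j-c_j)\sum x_i^j+O(s)\Big).
\]
The $\theta$-derivative of $\vol\{H_\theta\ge0\}$ is the integral of
$\partial_\theta H_\theta/|\nabla H_\theta|$ over the surface $H_\theta=0$. This
surface tends to the simplex $\{\sum x_i=0,\ x_i\le1\}$, whose hyperplane is
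transversal to the faces of the cube. Therefore
\begin{equation}\label{diff}
\tilde A(s)-A(s)=s^{m+j-1}\big((\tilde c_j-c_j)M_j+o(1)\big),
\end{equation}
where $M_j$ is the integral of $\sum x_i^j$ over the simplex with respect to
$dx_1\dots dx_{m-1}$. By symmetry,
\[
M_j=m\int x^j\rho(x)\,dx,\qquad
\rho(x)=\frac{(m-1+x)^{m-2}}{(m-2)!}\quad\text{for }1-m\le x\le1,
\]
with $\rho=0$ elsewhere.

Clearly $M_j>0$ for even $j$. Also $M_1=0$, since $\sum x_i=0$ on the simplex.
For odd $j\ge3$ we may thus write
\[
M_j=M_j-M_1=m\int_0^{m-1}(x^j-x)\big(\rho(x)-\rho(-x)\big)\,dx.
\]
Because $m\ge3$, the second factor is positive on $]0;1[$ and negative on
$]1;m-1[$. The first factor has the opposite signs. So $M_j<0$.

As no $M_j$ with $j\ge2$ vanishes, (\ref{diff}) gives $\tilde c_j=c_j$ for all
$j$ by induction. By analyticity, $\tilde z-1/m$ is a constant multiple of
$z-1/m$. Both functions tend to $-1/m$, so $\tilde z=z$.
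\end{proof}

The proof yields a reconstruction procedure:
\begin{enumerate}
\item[a:] Read $n$, $\lambda$ and $T$ from the initial segment, and obtain $A(s)$
from (\ref{Pv}) and (\ref{A}).
\item[b:] With $c_2,\dots,c_{j-1}$ known, evaluate (\ref{A2}) for the truncated
series and find $c_j$ from (\ref{diff}).
\item[c:] Continue $\xi$ analytically and put
$z(u)=\big(1-\xi(u-T)/\xi(\infty)\big)/m$.
\end{enumerate}
For $j=2$, step b reads
\[
A(s)=\frac{(ms)^m}{m!}\left(1+\frac{m(m-1)}{2(m+1)}\,\frac{y''(T)}{y'(T)}\,s+o(s)\right).
\]
So the leading deviation from the $\gamma$-density still depends on the model
only through $T$. For the LIF neuron, the next term gives $\tau$.

The restriction $n\ge4$ is sharp. For $n=2$ take $\tilde z=z^2$, and for $n=3$
take $\tilde z=z+\frac1{10}\sin2\pi z$. These substitutions preserve the
conditions $z(u_1)\le1$ and $z(u_1)+z(u_2)\le1$, respectively. Hence they
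preserve $v_n$, and with it $p^0$ on some interval $]0;T+\varepsilon[$.

\subsection{Decay law outside the blind set}\label{unique}

\begin{theorem}\label{th2}
Let two neurons be stimulated with the same intensity. Let the first one have a
regular decay law and any threshold $n\ge2$. If $\tilde z=z$ on a neighborhood
of $B$, and $\tilde p^0=p^0$ on $]0;L[$ for some $L\le\infty$, then $\tilde z=z$
on $[0;L[$.
\end{theorem}

\begin{proof}
Put $\psi=\tilde z-z$. Suppose that the largest interval $[0;t_*]$ on which
$\psi=0$ has $t_*<L$. Then $t_*\notin B$. This implies $z(t_*)<1/2$. For $m\ge2$
the reason is that $t_*>T$. For $m=1$ we have $t_*>\Theta$, so that
$2z(t_*)<z(\Theta)+z(\Theta-T)=1$.

Fix $t_{**}\in\,]t_*;L[$ so close to $t_*$ that Lemma~\ref{present} applies to
$1-z(t)$ and $1-\tilde z(t)$ for all $t\in[t_*;t_{**}]$. For $K>0$, let $\delta$
be the maximum of $|\psi(u)|e^{-Ku}$ on $[0;t_{**}]$. The levels 1 and
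$v=1-\tilde z(t)$ both exceed $z(t_*)$, so the assumptions of Lemma~\ref{past}
hold. By (\ref{Pq}), $\tilde q=q$ almost everywhere on $]0;L[$. For almost all
$t\in[t_*;t_{**}]$ we obtain
\[
c|\psi(t)|\le|R(t,v)-q(t)|=|R(t,v)-\tilde R(t,v)|\le C\delta e^{Kt}/K.
\]
Since $\psi$ is continuous, $c\delta\le C\delta/K$. Taking $K>C/c$ gives
$\delta=0$, which contradicts the choice of $t_*$.
\end{proof}

\subsection{Decay law inside the blind set}\label{flex}

We now show that the additional data in Theorem~\ref{th2} are needed.

\begin{theorem}\label{th3}
Let $y$ be regular, $n\ge4$, $T<\infty$ and $B=[0;T]$. Fix $\lambda$, a finite
$L>T$, and $\varepsilon\in\,]0;T[$. Let $\psi_0$ be a function on $[0;T]$ which
vanishes at 0 and on $[T-\varepsilon;T]$ and has a small enough Lipschitz
constant. Then there is a neuron with the same $V_0$ and $h$, and with a strictly
decreasing decay law, such that
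\[
\tilde z=z+\psi_0\ \text{ on }[0;T],\qquad \tilde p^0=p^0\ \text{ on }]0;L[\,.
\]
\end{theorem}

\begin{proof}
We solve (\ref{q}) by a fixed point argument. The derivative of the solution has
to be controlled, so that $\tilde z$ remains decreasing.

\emph{Step 1: the set of candidates.} Choose $T_+\in\,]T;L[$ with
$z(T-\varepsilon)+(m-1)z(T_+)>1$, and extend $\psi_0$ by zero. Let $\mathcal K$
consist of the Lipschitz functions $\psi$ on $[0;L]$ such that
\[
\psi=\psi_0\text{ on }[0;T_+],\qquad |\psi(u)|\le\delta e^{Ku},\qquad
|\psi'(u)|\le\delta'e^{Ku},
\]
where $\delta'=\frac12e^{-KL}\min_{[0;L]}|z'|$. We shall first take $K$ large and
then $\delta$ small. The set $\mathcal K$ is convex and compact in the uniform
norm, and contains $\psi_0$ if the Lipschitz constant of $\psi_0$ is small
enough. The slopes of all the functions $\tilde z=z+\psi$, $\psi\in\mathcal K$,
lie between two negative constants which do not depend on $K$. Below, $C$ denotes
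constants independent of $K$, $\delta$ and $\psi$. The symbol $o(1)$ denotes
quantities which tend to zero uniformly as $\delta\to0$ with $K$ fixed.

The laws $z$ and $\tilde z$ have the same silent trains of duration at most
$T_+$. Indeed, fewer than $m$ earlier impulses never suffice for triggering. If
there are at least $m$ and one age is below $T-\varepsilon$, both neurons fire.
If no age is below $T-\varepsilon$, the two sums in (\ref{silent}) are equal.
Thus $\tilde q=q$ on $[0;T_+]$.

\emph{Step 2: the gradient of $\tilde R$.} Consider the strip
\[
U=\{(t,v):\ T_+\le t\le L,\ |v-1+z(t)|\le\eta\},\qquad \eta<1/6.
\]
In $U$ we have $v>1/2\ge z(0)$. Hence Lemma~\ref{past} applies, and the cases
$N\le1$ contribute $e^{-\lambda t}(1+\lambda t)$ to $\tilde R$.

For $N=k\ge2$ we integrate over $t_k$ first. For this step only, continue $z$
and $\tilde z$ linearly beyond $L$ with slope $z'(L)$. Let $\tilde w$ be the
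inverse of $\tilde z$, set to zero above $z(0)$. Given a silent train
$(0,t_1,\dots,t_{k-1})$ with $t_{k-1}<t$, let $\alpha\ge t_{k-1}$ be the earliest
moment at which a further impulse would not trigger. Put
\[
\sigma=v-\sum_{i=1}^{k-1}\tilde z(t-t_i),\qquad \beta=t-\tilde w(\sigma).
\]
The admissible $t_k$ lie between $\alpha$ and $\beta$. The contribution to
$\tilde R$ is therefore
\begin{equation}\label{term}
\lambda^ke^{-\lambda t}\int(\beta-\alpha)_+\,dt_1\dots dt_{k-1},
\end{equation}
the integral being taken over those silent trains. The integrand, set to zero for
$t\le t_{k-1}$, is Lipschitz in $(t,v)$ with constant $Ck$. If $\sigma>z(0)$,
then $\beta=t$. If $\sigma<z(0)$, then
\begin{equation}\label{beta}
\partial_t\beta=1+\frac{\sum_{i=1}^{k-1}\tilde z'(t-t_i)}{\tilde z'(\tilde w(\sigma))},
\qquad
\partial_v\beta=-\frac1{\tilde z'(\tilde w(\sigma))}.
\end{equation}
As functions of $t_{k-1}$, $\alpha$ is strictly increasing, $\beta$ is
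non-increasing, and $\sigma$ is bi-Lipschitz. So the trains for which
$\alpha=\beta$, or $\sigma=z(0)$, or a derivative in (\ref{beta}) does not exist,
form a null set. We may thus differentiate (\ref{term}) under the integral sign
at every point of $U$.

In the differentiated integral, replace $\tilde z'$ with $z'$. On
$\{\beta>\alpha\}$ all its arguments are less than $t$. The error is bounded by
$Ck$ times the sum of the integrals of $|\psi'(t-t_i)|$ and of
$|\psi'(\tilde w(\sigma))|$, the last one taken where $\sigma<z(0)$. In that last
integral use $\tilde w(\sigma)$ as a variable instead of $t_{k-1}$. The error is
then seen to be at most $Ck^2\frac{L^{k-2}}{(k-2)!}\int_0^t|\psi'|$.

After the replacement, let $\delta\to0$ and $(t,v)\to(t_*,v_*)\in U$. The
integrand is bounded by $Ck$. It converges almost everywhere to the corresponding
integrand for $z$ at $(t_*,v_*)$, since $z'$ is continuous and the boundary of
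the set of silent trains is null. Sum over $k$ and use dominated convergence and
compactness of $U$. We find that $\nabla R$ is continuous on $U$, and that
\begin{equation}\label{grad}
|\nabla\tilde R(t,v)-\nabla R(t,v)|\le C\delta'e^{Kt}/K+o(1).
\end{equation}

\emph{Step 3: the fixed point.} By Lemma~\ref{present} and compactness, we can
fix $\eta$ and $c>0$ so that $\partial_vR\ge2c$ on $U$. Since
$\delta'e^{Kt}\le C$, (\ref{grad}) gives $\partial_v\tilde R\ge c$ for large $K$
and small $\delta$. Define $\Psi=\psi_0$ on $[0;T_+]$, and define $\Psi(t)$ on
$[T_+;L]$ by
\begin{equation}\label{Psi}
\tilde R\big(t,1-z(t)-\Psi(t)\big)=q(t).
\end{equation}
By Lemma~\ref{past}, for small $\delta$ this equation has exactly one solution
within $U$, and $|\Psi(t)|\le C\delta e^{Kt}/K$. By Step 1, $\Psi(T_+)=0$. The
function $\Psi$ is Lipschitz, and differentiating (\ref{Psi}) gives
\[
z'+\Psi'=\frac{\partial_t\tilde R-q'}{\partial_v\tilde R}.
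\]
The same identity holds with $R$ in place of $\tilde R$ and with $\Psi=0$.
Subtracting and using (\ref{grad}), we obtain
$|\Psi'(t)|\le C\delta'e^{Kt}/K+o(1)$.

Hence $\Psi\in\mathcal K$ for large $K$ and small $\delta$. The map
$\psi\mapsto\Psi$ is continuous in the uniform norm, by Lemma~\ref{past} applied
to two candidates. By Schauder's theorem it has a fixed point. For this point
$\tilde q=q$ on $[0;L]$, so $\tilde p^0=p^0$ there by (\ref{Pq}). Finally,
$\tilde z(L)>0$ for small $\delta$, and we continue $\tilde z$ beyond $L$ as a
constant multiple of $z$.
\end{proof}

Two different laws might still describe the same input-output transformation.
The following lemma excludes this.

\begin{lemma}\label{different}
Let two neurons with strictly decreasing decay laws have the same $z(0)$ and
threshold $n\ge4$. Suppose that $z$ attains the value $2/m-z(0)$, as it does when
$y$ tends to zero. If $\tilde z\ne z$ somewhere on $[0;T]$, the neurons respond
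differently to a set of input trains of positive probability.
\end{lemma}

\begin{proof}
Put $x=(z-1/m)/(z(0)-1/m)$, and define $\tilde x$ similarly. The impulse \#$n$
triggers if and only if the ages of the earlier ones satisfy
$\sum_{i=1}^mx(u_i)>0$. Suppose that the responses agree almost everywhere. Then
$\sum x(u_i)=0$ implies $\sum\tilde x(u_i)=0$, since otherwise a small shift of
the ages would give an open set on which the signs differ.

So $\phi=\tilde x\circ x^{-1}$, which is defined on $[-1;1]$, sends zero-sum
$m$-tuples to zero-sum $m$-tuples. In particular $\phi(0)=0$. As $m\ge3$, we may
compare $(a,b,-a-b,0,\dots)$ with $(a+b,0,-a-b,0,\dots)$. This gives
$\phi(a+b)=\phi(a)+\phi(b)$ for $a,b\ge0$, $a+b\le1$. Since $\phi$ is increasing
and $\phi(1)=1$, it is the identity on $[0;1]$. Thus $\tilde z=z$ on $[0;T]$.
\end{proof}

\subsection{Neurons with the same pdf at all input intensities}\label{twins}

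Theorem~\ref{th3} concerns small changes, one intensity and a bounded range of
ISIs. For a suitable pdf, all three restrictions can be removed.

\begin{theorem}\label{th4}
Fix $n\ge4$ and $T>0$. Every continuous strictly decreasing function $x$ on
$[0;T]$ with $x(0)=1$ and $x(T)=0$ has a continuous strictly decreasing extension
$x>-m$ to $[0;\infty[$ such that the neurons with
\begin{equation}\label{family}
z(u)=\frac1m+\frac{x(u)}{m^2(m+1)}
\end{equation}
all have the same pdf $p^0$ on $]0;\infty[$, for every $\lambda$.
\end{theorem}

\begin{proof}
By (\ref{z}), the neuron (\ref{family}) has threshold $n$. Since $z>1/(m+1)$,
no train of $n+1$ impulses is silent. By (\ref{Pv}), it is enough to make $v_n$
the same for all members. Define
\[
M(t,c)=\vol\Big\{u\in[0;t]^{m-1}:\ \sum_{i=1}^{m-1}x(u_i)>c\Big\}.
\]
Singling out the greatest age in (\ref{A}), we get
$(m-1)!\,v_n''(t)=t^{m-1}-M(t,-x(t))$. This vanishes for $t\le T$. We shall
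extend $x$ so that $x(2T)=1-m$ and
\begin{equation}\label{target}
M(t,-x(t))=F(t):=T^{m-2}(2T-t),\qquad T\le t\le2T.
\end{equation}
Beyond $2T$ any continuous strictly decreasing continuation with $x>-m$ will do,
because then $M(t,-x(t))=0$.

For any non-increasing extension, a positive sum $\sum x(u_i)$ must contain an
age in $[0;T]$, where $x$ is injective. So the sets $\{\sum x(u_i)=c\}$, $c>0$,
are null, and $M$ is continuous on $[T;2T]\times[0;m-1]$. It is non-decreasing in
$t$. It is strictly decreasing in $c$, because the sum maps $[0;T]^{m-1}$
continuously onto $[0;m-1]$. Also $M(t,0)\ge T^{m-1}$, with equality at $t=T$,
and $M(t,m-1)=0$.

Divide $[T;2T]$ into $2^l$ equal parts by points $s_0<s_1<\dots$. We build a
piecewise linear extension $x_l$ which satisfies (\ref{target}) at these points.
Suppose it is built up to $s_j$, and join $x_l(s_j)$ linearly to a trial value
$b<x_l(s_j)$ at $s_{j+1}$. The resulting $M(s_{j+1},-b)$ is continuous in $b$ and
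vanishes at $b=1-m$. It is at least $M(s_j,-b)$, which tends to
$F(s_j)>F(s_{j+1})$ as $b\uparrow x_l(s_j)$. Hence some $b\in[1-m;x_l(s_j)[$
gives the value $F(s_{j+1})$. We have $b>1-m$ at all steps but the last.

By Helly's theorem, a subsequence of $x_l$ converges pointwise to a
non-increasing extension $x$. Let $t>T$ be a division point. If $x(t)=0$, Fatou's
lemma gives $T^{m-1}\le F(t)$, which is false. So $x(t)<0$, the corresponding
level set is null, and dominated convergence gives (\ref{target}) at $t$.

Now take the function $M$ of this limiting extension. By the properties listed
above, the equation $M(t,c(t))=F(t)$ has a unique solution $c(t)\in[0;m-1]$. This
solution is continuous and strictly increasing, with $c(T)=0$ and $c(2T)=m-1$.
The monotone function $x$ agrees with $-c$ at all division points, and hence on
the whole of $[T;2T]$.
\end{proof}

By Lemma~\ref{different}, any two members of this family respond differently to
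some stimuli. Matching a distribution on a grid and passing to the limit is a
device borrowed from the inverse first-passage problem \cite{An,ZS}.

\subsection{Example with finite memory for threshold 3}\label{stairs}

The laws (\ref{family}) do not tend to zero. Here is an explicit family in which
every impulse is forgotten after a finite time. As in the binding neuron
\cite{V07}, the decay is stepwise. Let $h=28$, $V_0=60$ and $|\eta|<1/2$. Let
$hy(u)$ take the following values on consecutive intervals, starting at $u=0$ and
closed on the right:
\begin{center}
\begin{tabular}{c|cccccccccc}
right end&10&$11+\eta$&$12-\eta$&$13+\eta$&25&26&27&28&29&$\infty$\\\hline
$hy(u)$&28&16&15&14&13&11&10&8&7&0
\end{tabular}
\end{center}

\begin{theorem}\label{th5}
For every $\lambda$, the pdf $p^0$ of this neuron does not depend on $\eta$.
Neurons with different $\eta$ respond differently to a set of input trains of
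positive probability.
\end{theorem}

\begin{proof}
An impulse triggers when the earlier ones contribute more than 32. Since
$28+7>32$, a silent train satisfies
\begin{equation}\label{gap}
t_j-t_{j-2}\le29\quad\Longrightarrow\quad t_j-t_{j-1}>10\qquad\text{for all }j\ge3.
\end{equation}
Consider trains which obey (\ref{gap}). At any $t_j$, at most three earlier
impulses have age at most 29, and one or two of them contribute at most 32. So
$t_j$ can trigger only if $t_j-t_{j-3}\le29$. We call such a quadruple
$(t_{j-3},\dots,t_j)$ \emph{short}.

The first gap of a short quadruple is below 9, and the other two lie in
$]10;19[$. Two short quadruples therefore cannot share a gap. They cannot share
just one impulse either, since a gap below 19 followed by a gap below 9 violates
(\ref{gap}). Thus short quadruples are disjoint.

For a short quadruple put $u_i=t_j-t_{j-i}$, and notice that
$13\le hy(u_1)\le16$. If $u_2\le25$ or $u_3\le27$, the two older impulses give at
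least 20, and $t_j$ triggers. If $u_2>27$, they give at most 16, and it does not.
In the remaining cases $t_j$ triggers exactly when $u_1$ does not exceed the
entry of the table
\begin{equation}\label{table}
\begin{array}{c|cc}
&u_3\in\,]27;28]&u_3\in\,]28;29]\\\hline
u_2\in\,]25;26]&13+\eta&12-\eta\\
u_2\in\,]26;27]&12-\eta&11+\eta
\end{array}
\end{equation}
This proves the second claim. It also shows that $\eta$ matters only for
\emph{critical} quadruples, those with
\[
(u_1,u_2,u_3)\in\,]10;14]\times\,]25;27]\times\,]27;29].
\]

Fix $k$, $t$ and a set of indices $J$. Let $\Omega_J$ be the set of trains of $k$
impulses in $]0;t[$ which obey (\ref{gap}), whose critical quadruples end exactly
at the indices in $J$, and in which no other short quadruple triggers. This set
does not depend on $\eta$. We claim that, for $j\in J$, two of the three ages can
be varied over their whole critical ranges without leaving $\Omega_J$, all other
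impulses being fixed. They are $u_1,u_2$ if $j=4$, and $u_1,u_3$ if $j>4$.

Since short quadruples are disjoint, we need only check the order of the impulses
and (\ref{gap}). At the indices $j-1$ and $j$, (\ref{gap}) holds because the gaps
exceed 10. At $j+1$ it is equivalent to $t_{j+1}-t_j>10$, because $u_1\le14$.
This settles the case $j=4$. For $j>4$ we have $t_{j-2}-t_{j-3}<4$. So
(\ref{gap}) at $j-2$ is equivalent to $t_{j-2}-t_{j-4}>29$, which does not involve
the moved impulses. It implies $t_{j-3}-t_{j-4}>25$, which ensures both the order
and (\ref{gap}) at $j-3$. The claim is proved.

To find the volume of the silent part of $\Omega_J$, integrate first over these
pairs of ages. The result is a product over $j\in J$. Each factor equals 28 minus
a row sum or a column sum of (\ref{table}). These sums do not depend on $\eta$.
Summing over $J$, we see that no $v_k(t)$ depends on $\eta$, and (\ref{Pv})
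completes the proof.
\end{proof}

The sign pattern in (\ref{table}) is the classical interchange which preserves
the margins of a matrix \cite{Ryser}.

\subsection{Neuron with delayed feedback}\label{feedback}

According to \cite[Sec.~3.1]{VS}, the stationary pdf with feedback is
\begin{equation}\label{p}
p(t)=\int_0^\Delta\big(\chi(s-t)p^0(t)+P^0(s)p^0(t-s)\big)f(s)\,ds,
\end{equation}
where $\chi$ is the Heaviside function and $p^0$ vanishes for negative arguments.
The probability distribution $f(s)=g(s)+a\delta(s-\Delta)$ has $a>0$ and
satisfies
\[
g(s)=\int_s^\Delta p^0(s'-s)g(s')\,ds'+ap^0(\Delta-s).
\]
It is determined by $p^0$ on $]0;\Delta[$. Hence the neurons of
Theorem~\ref{th3} have the same $p$ on $]0;L[$ for every $\Delta\le L$.

For Theorems~\ref{th4} and \ref{th5} more is true. Each spike and each inhibitory
impulse resets the neuron, and the input has no memory. So the law of the whole
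output train depends on the neuron only through $p^0$. Within either family this
law is the same, for all $\lambda$ and $\Delta$.

Conversely, let two neurons have the same $n$, $\lambda$ and $\Delta$, with
$\Delta<\min(T,\tilde T)$ as in \cite{VS}. By (\ref{gamma}), $d=\tilde p^0-p^0$
vanishes on $]0;\Delta[$. Then $\tilde f=f$, and (\ref{p}) gives
$\tilde p-p=d*(P^0f)$. Let $G$ be the primitive of $P^0f$ with $G(0)=0$. It is
positive for $s>0$, because $g(s)\ge ap^0(\Delta-s)>0$ on $]0;\Delta[$. If
$\tilde p=p$ on a bounded interval $]0;L[$, then $d*G=0$ there. By Titchmarsh's
theorem \cite{Ti}, two integrable functions whose convolution vanishes on $[0;L]$
vanish on initial intervals of total length at least $L$. Therefore $d=0$ on
$]0;L[$. For such pairs of neurons, Theorems~\ref{th1} and \ref{th2} hold with
$p$ in place of $p^0$.

\section{Conclusions and discussion}

We have studied how far the ISI pdf of a Poisson-driven neuron determines the
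decay law of its input impulses. For $n\ge4$, among analytic laws with negative
derivative and complete decay, the model independence found in \cite{VS} ends
abruptly: any extension of the initial segment fixes $y$ and $V_0/h$
(Theorem~\ref{th1}). This is a statement about exact distributions. The
reconstruction uses high derivatives and analytic continuation, and we make no
claim about its stability.

Without analyticity the result of \cite{VS} has a counterpart. The initial segment
of $p^0$ does not depend on the shape of $y$, and the initial segment of $y$ need
not be determined by $p^0$ (Theorems~\ref{th3} and \ref{th4}). In the families of
Theorems~\ref{th4} and \ref{th5}, neither varying the input intensity nor adding
fast inhibitory feedback helps to tell the neurons apart.

Three questions remain open. We do not know whether the whole pdf determines an
analytic law with complete decay when $n=2$ or $n=3$. We do not know whether
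$L=\infty$ is possible in Theorem~\ref{th3} for the LIF neuron. Finally, we do not
know whether two differently responding neurons can share their pdf at all
intensities when both decay laws are continuous and tend to zero.

\end{document}
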